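# ON THE BLIND SEPARATION OF NON-CIRCULAR SOURCES WITH SPREAD CIRCULARITY COEFFICIENTS FROM SUBQUADRATICALLY MANY SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

De Lathauwer and De Moor showed that a Takagi factorization of second-order statistics separates non-circular sources with distinct circularity coefficients, and leaves a real orthogonal factor when nonzero coefficients coincide. We prove a finite-sample result that needs no gap between the coefficients. It concerns square mixtures of $I$ independent sub-Gaussian sources, in circular Gaussian noise of known covariance and bounded relative power. From $T$ samples, a polynomial-time algorithm finds the mixing vector of every source that has a fourth-order cumulant bounded away from zero and, in a weighted count, at most about $\sqrt T$ coefficients within $T^{-1/4}$ of its own. For evenly spread coefficients, $I^{4/3}$ samples suffice up to logarithmic factors, whereas the known second-order and polynomial-time fourth-order guarantees need $I^2$. For mixtures with one non-Gaussian source, we show that second-order statistics alone need order $I^2$ samples, and that statistical query algorithms cannot improve the exponent $4/3$.

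## 1 INTRODUCTION

We study Independent Component Analysis (ICA) in the model

$$Y=MX+N,\tag{1}$$

in which $M\in\mathbb C^{I\times I}$, $I\ge2$, is unknown and nonsingular. We observe $T\ge 8$ independent copies of $Y$. For a constant $K\ge1$ we assume the following.

**(A1)** The sources $x_i$ are independent and zero-mean, with $(E|x_i|^p)^{1/p}\le K\sqrt p$ for $p\ge2$. Scales and phases are absorbed in $M$, so that $E|x_i|^2=1$ and $Ex_i^2=\rho_i\in[0,1]$.

**(A2)** The noise is zero-mean circular Gaussian and independent of $X$. Its covariance $C_N$ is known and satisfies $C_N\preceq K^2MM^H$. The case $N=0$ is allowed.

The circularity coefficients $\rho_i$ are unknown. Their use for separation is described in [1] and developed in [2]. The asymptotic analysis of [3] gives a cross-talk of order $1/(T(\rho_i-\rho_j)^2)$ between sources whose coefficients are close to each other and not close to 1. Even evenly spaced coefficients therefore call for $T\gtrsim I^2$.

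Fourth-order methods meet the same threshold. For real ICA, Auddy and Yuan [4] attain the minimax error $\sqrt{I/T}$ in polynomial time when $T\gtrsim I^2$, and give a corresponding lower bound for low-degree polynomial methods.

It is suggested in [1] that close coefficients be handled by using both orders. We show that a suitable combination changes the exponent. To our knowledge, this is the first subquadratic guarantee for polynomial-time separation of such sources. The general idea that covariance structure can speed up the learning of higher-order structure appears, for spiked models, in [5, 6].

Section 2 states the main theorem and gives the second-order part of its proof. Section 3 bounds the sampling errors. Section 4 presents the algorithm and completes the proof. Section 5 contains the lower bounds.

We write $\cdot^T$, $\cdot^*$ and $\cdot^H$ for transposition, conjugation and the adjoint, $\mathrm{Id}$ for the identity, and $e_j$ for the coordinate vectors. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\langle b,h\rangle=\operatorname{tr}(b^Hh)$. The letter $\omega$ denotes a number of modulus 1. Unless indicated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $K$ and on the number $\kappa$ of Theorem 1.

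## 2 SECOND-ORDER ANALYSIS

With $D=\operatorname{diag}\{\rho_j\}$ we have

$$E\{YY^H\}-C_N=MM^H,\qquad E\{YY^T\}=MDM^T.$$

Whitening the first matrix and taking a Takagi factorization of the second determines $M$ up to a factor that mixes only sources with equal coefficients. This factor is real orthogonal on each group with a nonzero coefficient [1].

With $T$ samples, we will see that the size of the group of source $i$ should be replaced by

$$R_i=\sum_{j=1}^I\frac1{1+T^{1/4}|\rho_j-\rho_i|}.\tag{2}$$

We have $1\le R_i\le I$, and $R_i$ tends to the multiplicity of $\rho_i$ as $T\to\infty$.

Let each of the superscripts $\alpha,\beta$ stand for either the identity or conjugation, and put $\kappa_j^{\alpha\beta}=\operatorname{Cum}\{x_j,x_j,x_j^\alpha,x_j^\beta\}$. This covers the ordinary kurtosis and both non-circular fourth-order cumulants.

**Theorem 1** *For all $K\ge1$ and $\kappa>0$ there are constants $C_0,C_1$ and a randomized algorithm, which receives only the samples and $C_N$, with the following property. Assume (A1) and (A2), and suppose that the set $\mathcal S$ of indices $i$ with*

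$$\max_{\alpha,\beta}|\kappa_i^{\alpha\beta}|\ge\kappa\qquad\text{and}\qquad T\ge C_0R_i^2\log^3T\tag{3}$$

*is nonempty. With probability at least $1-1/T$, the algorithm returns vectors $\hat m_1,\hat m_2,\dots$ such that*

$$\|M^{-1}\hat m_l-\omega_le_{j(l)}\|\le C_1\sqrt{\frac{I\log T}{T}}\tag{4}$$

*for distinct indices $j(l)$. These indices include all of $\mathcal S$ and no Gaussian source. The algorithm uses at most $T^{C_1}$ arithmetic operations, Gaussian random numbers, and singular value or Takagi factorizations of order at most $I^2$.*

**Corollary** *In the setting of Theorem 1, suppose that every interval of length $x\ge0$ contains at most $m+x/\gamma$ of the coefficients, counted with multiplicity. Then the second condition in (3) holds for all $i$ as soon as*

$$T\ge C\left(m^2\log^3T+\gamma^{-4/3}\log^{10/3}T\right).$$

Indeed, put $w=T^{-1/4}$. The terms of (2) that exceed $t$ come from an interval of length at most $\min(1,2w/t)$. Integration over $t\in(0,1)$ gives $R_i\le m+C\gamma^{-1}w\log T$, and the corollary follows.

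For evenly spaced coefficients we may take $m=1$ and $\gamma=1/I$, so that $T$ of order $I^{4/3}\log^{10/3}I$ is enough. The same order suffices if $m=O(I^{2/3})$, so large groups of equal coefficients are permitted. If all coefficients are equal, then $R_i=I$ and we are back at the quadratic threshold.

At these sample sizes an individual Takagi vector need not be close to any source. We will therefore use all Takagi vectors in a window of width about $w$. The spectral norm of the sampling error, about $\sqrt{I/T}$, can be much larger than $w$, so the usual subspace perturbation bounds do not apply. We measure the error in a weighted norm instead, in the spirit of relative perturbation theory [7].

**Lemma 1** *Fix $i$, $0<w\le1$ and $0<\eta\le1/4$, and let $\Gamma=\operatorname{diag}\{w+|\rho_j-\rho_i|\}$. Let $E_1$ be Hermitian and $E_2$ symmetric, with*

$$\|\Gamma^{-1/2}E_\nu\Gamma^{-1/2}\|\le\eta/2\qquad(\nu=1,2).\tag{5}$$

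*Suppose that*

$$A(\mathrm{Id}+E_1)A^H=\mathrm{Id},\qquad A(D+E_2)A^T=\hat D=\operatorname{diag}\{\hat\rho_l\},\quad\hat\rho_l\ge0.\tag{6}$$

*Let $|r-\rho_i|\le w/4$, and let $B$ consist of the $k$ rows of $A$ for which $|\hat\rho_l-r|\le3w/4$. Then*

$$k\le32\,w\operatorname{tr}\Gamma^{-1},\qquad\|B\|\le1+\eta,\qquad\|B^HBe_i-e_i\|\le15\eta.$$

*Proof.* Since $\|\Gamma\|\le2$, we have $\|E_1\|\le\eta$. Hence $\|B\|\le\|A\|\le1+\eta$ and $\|A^{-1}\|^2\le1+\eta$.

Consider the real-linear map

$$\mathcal Lf=(D+E_2)f^*-\rho_i(\mathrm{Id}+E_1)f.$$

For $f=A^Hc$, (6) gives

$$A\mathcal Lf=\hat Dc^*-\rho_ic.\tag{7}$$

The unperturbed map $\mathcal L_0f=Df^*-\rho_if$ multiplies $\operatorname{Re}f_j$ by $\rho_j-\rho_i$ and $\operatorname{Im}f_j$ by $-\rho_j-\rho_i$. Let $\mathcal J$ multiply each of these real coordinates by $\pm w$, with the sign of the corresponding multiplier (plus for zero). The multipliers of $\mathcal L_0+\mathcal J$ on coordinate $j$ then have modulus at least $\Gamma_{jj}$. By (5), for every $f$,

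$$(1-\eta)\|\Gamma^{1/2}f\|\le\|\Gamma^{-1/2}(\mathcal L+\mathcal J)f\|.\tag{8}$$

Let us first bound $k$. Take $f=A^Hc$ with $c\ne0$ real and supported on the window. There $|\hat\rho_l-\rho_i|\le w$, so (7) gives $\|\mathcal Lf\|\le2w\|f\|$. Then (8) gives $\|\Gamma^{1/2}f\|\le4\sqrt w\|f\|$. Thus $f$ cannot vanish on all coordinates with $\Gamma_{jj}\le16w$. There are at most $16w\operatorname{tr}\Gamma^{-1}$ such complex coordinates, and a comparison of real dimensions gives the bound on $k$.

Next, $\mathcal L+\mathcal J$ is invertible by (8). Put

$$y=-(\mathcal L+\mathcal J)^{-1}\mathcal Le_i,\qquad f=e_i+y.$$

Since $\mathcal L_0e_i=0$, (5) gives $\|\Gamma^{-1/2}\mathcal Le_i\|\le\eta\sqrt w$. By (8), $\|y\|\le2\eta$. Moreover, $\mathcal Lf=-\mathcal Jy$ has norm at most $2\eta w$.

Write $f=A^Hc$, that is, $c=A(\mathrm{Id}+E_1)f$. Outside the window we have $|\hat\rho_lc_l^*-\rho_ic_l|\ge w|c_l|/2$. By (7), the part of $c$ outside the window has norm at most $5\eta$. Also $\|c-Ae_i\|=\|A(y+E_1f)\|\le5\eta$. If $P$ is the coordinate projector on the window, it follows that $\|PAe_i-c\|\le10\eta$. Since $B^HB=A^HPA$,

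$$\|B^HBe_i-e_i\|\le10\eta\|A\|+\|y\|\le15\eta.\qquad\square$$

## 3 SAMPLE STATISTICS

Let $\tilde X=M^{-1}Y$. The deviations of the sample means of $\tilde X\tilde X^H$ and $\tilde X\tilde X^T$ from their expectations will be called $E_1$ and $E_2$.

Let $Z=B\tilde X$, in which $B$ is a fixed $k\times I$ matrix with columns $a_j$. Fix $\alpha,\beta$, and write $\kappa_j=\kappa_j^{\alpha\beta}$ and $b_j=(a_j^\alpha(a_j^\beta)^T)^*$. Contracting the last two indices of $\operatorname{Cum}\{Z,Z,Z^\alpha,Z^\beta\}$ with a $k\times k$ matrix $h$ gives

$$\mathcal H(h)=\sum_j\kappa_j\langle b_j,h\rangle a_ja_j^T=B\operatorname{diag}\{\kappa_j\langle b_j,h\rangle\}B^T.\tag{9}$$

The Gaussian noise does not contribute. Complex symmetric matrices of this kind underlie the simultaneous Takagi factorization of [1].

To estimate $\mathcal H$, take an independent copy $Z'$ and put

$$V_1=ZZ^T-Z'Z'^T,\qquad V_2=ZZ'^T+Z'Z^T.$$

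Obtain $\tilde V_\nu$ from $V_\nu$ by applying $\alpha$ to the left factor and $\beta$ to the right factor of each product. Then

$$h\mapsto\tfrac12\left(\langle\tilde V_1^*,h\rangle V_1-\langle\tilde V_2^*,h\rangle V_2\right)\tag{10}$$

has expectation $\mathcal H$. Indeed, the first term yields the fourth moment minus one pairing of second moments, and the second term removes the other two pairings. Let $\hat{\mathcal H}$ be the average of (10) over disjoint pairs of samples.

**Lemma 2** *Let $k\le I\le T$ and $\|B\|\le2$, and let each average contain between $T/16$ and $T$ terms. Fix $a\ge1$, a positive diagonal matrix $G$, and a matrix $h$. Each of the following holds with probability at least $1-T^{-a}$, with $C_a$ depending only on $a$ and $K$:*

$$\|GE_\nu G\|\le C_a\left(\|G\|\|G\|_F\sqrt{\tfrac{\log T}T}+\|G\|_F^2\tfrac{\log^3T}T\right),\tag{11}$$

$$\|\hat{\mathcal H}-\mathcal H\|\le C_a\left(k\sqrt{\tfrac{\log T}T}+k^2\tfrac{\log^3T}T\right),\tag{12}$$

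$$\|\hat{\mathcal H}(h)-\mathcal H(h)\|\le C_a\|h\|_F\left(\sqrt{\tfrac{k\log T}T}+k\tfrac{\log^3T}T\right).\tag{13}$$

*In (12) the operators are regarded as $k^2\times k^2$ matrices.*

*Proof.* We use the matrix Bernstein inequality [8, Theorem 6.1.1]. Consider independent centred $d\times d$ matrices $S_t$ of norm at most $b$, such that $\sum ES_tS_t^H$ and $\sum ES_t^HS_t$ have norm at most $v$. Then

$$\Pr\left\{\left\|\sum S_t\right\|\ge s\right\}\le2d\exp\left(-\frac{s^2}{2v+2bs/3}\right).$$

Let $S$ be a random matrix of order at most $T^2$. Suppose that $E\|Su\|^2\le\sigma^2$ and $E\|S^Hu\|^2\le\sigma^2$ for unit vectors $u$, and that $(E\|S\|^p)^{1/p}\le Lp^2$ for $p\ge2$. Take $p=(a+2)\log T$, and replace $S$ by zero when $\|S\|>eLp^2$. This event has probability at most $e^{-p}$, and the replacement changes the mean by at most $4L/T$. By Bernstein's inequality, with probability at least $1-T^{-a}$ the error of the average is at most

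$$C_a\left(\sigma\sqrt{\tfrac{\log T}T}+L\tfrac{\log^3T}T\right).\tag{14}$$

It remains to find $\sigma$ and $L$. By (A2), $\tilde X$ is the image, under a matrix of norm at most $1+K$, of a vector $\xi$ with independent centred entries that satisfy the moment bound in (A1). For such a vector, the $L^p$ norms of

$$u^T\xi,\qquad\|Q\xi\|,\qquad(\xi^\alpha)^TQ\xi^\beta-E\{(\xi^\alpha)^TQ\xi^\beta\}$$

are at most $C\sqrt p\|u\|$, $C\sqrt p\|Q\|_F$ and $Cp\|Q\|_F$, respectively. The first is the usual bound for sub-Gaussian sums. The second follows from it by Minkowski's inequality in $L^{p/2}$.

For the third bound, the diagonal part is a sum of independent sub-exponential variables, to which the scalar Bernstein inequality applies. The off-diagonal part is four times the average, over all index sets $\Omega$, of $\sum_{j\in\Omega,l\notin\Omega}Q_{jl}\xi_j^\alpha\xi_l^\beta$. The two groups of variables in this sum are independent, so the first two bounds apply in turn.

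For $S=G\tilde X\tilde X^TG$ or $S=G\tilde X\tilde X^HG$, Hölder's inequality now gives $\sigma\le C\|G\|\|G\|_F$ and $L\le C\|G\|_F^2$. This proves (11).

Let $V$ be any of $V_1,V_2,\tilde V_1,\tilde V_2$. Its entries are centred quadratic forms in $(\xi,\xi')$. Hence the $L^p$ norms of $\langle V,h\rangle$, $\|V\|_F$ and $\|Vu\|$ are at most $Cp\|h\|_F$, $Cpk$ and $Cp\sqrt k\|u\|$, respectively.

Each term of (10) is a rank-one operator with $\sigma\le Ck$ and $L\le Ck^2$. Its value at $h$ is a symmetric matrix with $\sigma\le C\sqrt k\|h\|_F$ and $L\le Ck\|h\|_F$. Substitution in (14) proves (12) and (13). $\square$

## 4 WINDOW-BASED COMPUTATION

Inside a window, we truncate the spectrum of the cumulant operator and then contract it with random matrices. This device comes from robust tensor decomposition [9] and is used for ICA in [4]. Here it has to cope with all $I$ sources leaking into a window of much smaller dimension.

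Let $w=T^{-1/4}$, and let $\eta>0$ be a small constant depending only on $K$ and $\kappa$. Form four disjoint batches of $2\lfloor T/8\rfloor$ samples. Step $\nu$ below uses batch $\nu$, for $\nu\le4$. A *dominant vector* is a unit left singular vector for the largest singular value.

1. Let $\hat C$ be the sample mean of $YY^H-C_N$, and $\hat P$ that of $YY^T$. Stop if $\hat C$ is not positive definite. By whitening and a Takagi factorization, find $W$ with $W\hat CW^H=\mathrm{Id}$ and $W\hat PW^T=\operatorname{diag}\{\hat\rho_l\}$, $\hat\rho_l\ge0$. Carry out Steps 2–4 for all $\alpha,\beta$ and every multiple $r\in[0,2]$ of $w/2$ whose window $\{l:|\hat\rho_l-r|\le3w/4\}$ is nonempty.

2. Let $Z$ consist of the entries of $WY$ in the window, and form its operator $\hat{\mathcal H}$. Let $\Pi$ project on the right singular vectors with singular value above $2\eta$. Draw $\lceil T^{1+1/\eta^2}\rceil$ matrices $g$ with independent standard circular Gaussian entries.

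3. Form $\hat{\mathcal H}$ for $Z$ again. For each $g$, compute a dominant vector $u$ of $\hat{\mathcal H}(\Pi g)$.

4. Pad each $u$ with zeros to length $I$. With the operator $\hat{\mathcal H}$ of the whole vector $WY$, form $\hat F=\hat{\mathcal H}\big((u^\alpha(u^\beta)^T)^*\big)$. If its two largest singular values differ by at least $\kappa/2$, accept its dominant vector $q$.

5. Go through the accepted vectors, and keep $q$ if $|q^Hq'|<1/2$ for all vectors $q'$ kept so far. Return $W^{-1}q$ for each kept vector.

We now prove Theorem 1. We choose $\eta$ sufficiently small first, and then $C_0$ sufficiently large. In particular $T\ge C_0$ is large. Since $\mathcal S$ is nonempty and $R_i\ge I/(1+T^{1/4})$, we have $I\le T^{3/4}$. There are at most $T^{2+1/\eta^2}$ candidates $u$, so the cost is as stated.

The matrix $A=WM$ satisfies (6), with $E_1,E_2$ taken from the first batch. Lemma 2 will always be applied conditionally on the preceding steps. We also use Wedin's theorem [10]: if the two largest singular values of $F$ differ by $\delta>0$, then the dominant vectors of $F$ and $F+E$ agree, up to a phase, within $C\|E\|/\delta$.

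**Every accepted vector is accurate.** Put $\epsilon=\sqrt{I\log T/T}$. In this part the constants may depend on $\eta$. By (11) with $G=\mathrm{Id}$ and $a=2$, we have $\|E_1\|=O(\epsilon)$. The polar decomposition gives $A=U+O(\epsilon)$, with $U$ unitary.

Apply (13) with $B=A$ and $a=4+1/\eta^2$ to all candidates. Except with total probability $2T^{-2}$, (9) gives for each of them

$$\hat F=U\operatorname{diag}\{d_j\}U^T+O(\epsilon),\qquad|d_j|=|\kappa_j|\,|u^HAe_j|^2.\tag{15}$$

If the test in Step 4 is passed, one $|d_j|$ exceeds all the others by at least $\kappa/4$. Source $j$ is then not Gaussian, and $q=\omega Ue_j+O(\epsilon)$. Consequently

$$M^{-1}W^{-1}q=A^{-1}q=\omega e_j+O(\epsilon),$$

which is (4). As $\epsilon$ is small, Step 5 keeps exactly one vector for each index $j$ that occurs.

**Every index in $\mathcal S$ occurs.** In this part the constants do not depend on $\eta$, and Lemma 2 is used with $a=3$. Fix $i\in\mathcal S$, a choice of $\alpha,\beta$ with $|\kappa_i|\ge\kappa$, and a grid point $r$ with $|r-\rho_i|\le w/4$.

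For $G=\Gamma^{-1/2}$ we have $\|G\|^2=1/w$ and $\|G\|_F^2=R_i/w$. The right-hand side of (11) becomes

$$C\left(\sqrt{\frac{R_i\log T}{T^{1/2}}}+\frac{R_i\log^3T}{T^{3/4}}\right),$$

which is at most $\eta/2$ by (3). Lemma 1 applies. Thus $Z=B\tilde X$, and the columns $a_j$ of $B$ satisfy

$$k\le32R_i,\qquad\|B\|\le1+\eta,\qquad B^Ha_i=e_i+O(\eta).\tag{16}$$

In particular, the window is nonempty. By (12), (16) and (3), we have $\|\hat{\mathcal H}-\mathcal H\|\le\eta$ in Step 2.

The singular values of $\mathcal H$ sum to at most $\sum_j|\kappa_j|\|a_j\|^4\le C\|B\|_F^2\le Ck$. It follows that

$$\operatorname{rank}\Pi\le Ck/\eta,\qquad\|(\mathrm{Id}-\Pi)\mathcal H^H\|\le3\eta.\tag{17}$$

By (16), $a_i^Ha_i=1+O(\eta)$ and $\sum_{j\ne i}|a_j^Ha_i|^2=O(\eta^2)$. Hence, in the Frobenius norm,

$$\mathcal H^H(a_ia_i^T)=\sum_j\kappa_j^*(a_j^Ha_i)^2b_j=\kappa_i^*b_i+O(\eta).$$

With (17) this shows that $\Pi b_i=b_i+O(\eta)$. Put $b=\Pi b_i/\|\Pi b_i\|_F$. Since $|\langle b_j,b_i\rangle|=|a_j^Ha_i|^2$, we obtain

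$$\langle b_j,b\rangle=\delta_{ij}+O(\eta)\qquad\text{for all }j.\tag{18}$$

Write $g=\zeta b+g'$, in which $\zeta=\langle b,g\rangle$ is independent of $g'$. Call $g$ *good* if

$$|\zeta|^2\ge\eta^{-2}\log T,\qquad\max_j|\langle b_j,\Pi g'\rangle|^2\le4\log T,\qquad\|\Pi g'\|_F^2\le4\operatorname{rank}\Pi.$$

The first condition has probability $T^{-1/\eta^2}$. The second fails with probability at most $IT^{-2}$, since $\|b_j\|_F^2\le2$. The third fails with probability at most $1/4$, by Markov's inequality. A draw is therefore good with probability at least $\frac12T^{-1/\eta^2}$, and some draw is good except with probability $e^{-T/2}$.

Take the first good draw and put $h=\Pi g/\zeta=b+\Pi g'/\zeta$. This scaling does not affect the dominant vectors. By (17) and (18),

$$\langle b_j,h\rangle=\delta_{ij}+O(\eta)\quad\text{for all }j,\qquad\|h\|_F^2\le Ck.$$

The matrix $h$ is independent of the third batch. The right-hand side of (13) is at most $C(k\sqrt{\log T/T}+k^{3/2}\log^3T/T)$, which is below $\eta$ by (16) and (3). By (9),

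$$\hat{\mathcal H}(h)=\kappa_ia_ia_i^T+O(\eta)$$

in the spectral norm. Wedin's theorem gives $u=\omega a_i+O(\eta)$, and (16) gives $B^Hu=\omega e_i+O(\eta)$.

For this candidate, (15) holds with $|d_i|\ge\kappa-C\eta$ and $|d_j|\le C\eta^2$ for $j\ne i$. It is therefore accepted, with index $i$.

The total probability of failure is at most $2T^{-2}+I(4T^{-3}+e^{-T/2})\le1/T$. This proves Theorem 1. $\square$

## 5 LOWER BOUNDS

Let $N=0$, $I\ge8$, $0<\gamma\le1/I$ and $\rho_j=(j-1)\gamma$. Let $x_2,\dots,x_I$ be Gaussian, and let $x_1$ have the density

$$\pi^{-1}(1+\psi(z))e^{-|z|^2},\qquad\psi(z)=\cos(4\arg z).\tag{19}$$

Then $Ex_1^2=0$ and $\operatorname{Cum}\{x_1,x_1,x_1,x_1\}=1$, and (A1) holds with an absolute constant $K$. In this section $c,C>0$ are absolute constants, and

$$k=\lfloor\min(I,\gamma^{-2/3})\rfloor\ge4.$$

We say that $\hat m$ *locates* the first source if $\|M^{-1}\hat m-\omega e_1\|\le1/3$ for some $\omega$. By Theorem 1 and its corollary, our algorithm does so with probability at least $1-1/T$ once $T\ge Ck^2\log^{10/3}T$. For $\gamma=1/I$, $k^2$ is of order $I^{4/3}$.

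Second-order statistics alone need more than order $\gamma^{-2}$ samples.

**Theorem 2** *For these sources, let $I,T\to\infty$ with $T\gamma^2$ bounded. Let $M'$ be the rotation through $\pi/4$ in the first two coordinates. No estimator that sees only $\sum_tY_tY_t^H$ and $\sum_tY_tY_t^T$ locates the first source with probability tending to 1 for both $M=\mathrm{Id}$ and $M=M'$.*

*Proof.* For fixed $M$, the two sums are functions of the Gram matrix of the $2I$ vectors in $\mathbb R^T$ formed by the real and imaginary parts of the source signals. The Gaussian vectors are jointly invariant under orthogonal transformations of $\mathbb R^T$. Hence, given the first source, the law of this Gram matrix depends only on the $2\times2$ Gram matrix $s$ of that source.

The matrix $s$ is a sum of $T$ independent identically distributed vectors in $\mathbb R^3$. They have finite nonsingular covariance, and the sum of two of them has a density. Under these conditions the central limit theorem holds in total variation (Prohorov's theorem; see [11]). Thus $(s-T\,\mathrm{Id}/2)/\sqrt T$ tends in total variation to a nondegenerate Gaussian law. This holds both for (19) and for a standard circular Gaussian $x_1$. The two choices of $x_1$ therefore give mutually contiguous laws of the observed sums.

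If $x_1$ is Gaussian, the laws of $Y$ under $\mathrm{Id}$ and $M'$ differ only by $O(\gamma)$ in the second moments of the first two coordinates. Their $\chi^2$ divergences are $O(\gamma^2)$. The divergences for $T$ samples remain bounded, so these laws are mutually contiguous as well.

Combining the two facts, the laws of the sums under $\mathrm{Id}$ and $M'$ are mutually contiguous for the source (19). An estimator that succeeds for $\mathrm{Id}$ thus also returns a vector within $1/3$ of some $\omega e_1$ under $M'$, with probability tending to 1. It then fails for $M'$, because $\|\omega e_1-\omega'M'e_1\|\ge\sqrt{2-\sqrt2}>2/3$. $\square$

A *statistical query* of tolerance $\tau$ [12] is a function $\phi:\mathbb C^I\to[-1,1]$, for which an oracle returns any number within $\tau$ of $E\phi(Y)$. An average over $T$ samples corresponds to $\tau$ of order $T^{-1/2}$. The next proof extends the hidden-direction construction of [13] to a non-circular Gaussian background, and uses a moment argument as in [14].

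**Theorem 3** *For the same sources, consider any adaptive randomized algorithm that accesses $Y$ only through $n\ge1$ statistical queries of tolerance $\tau$. There are a unitary $M$ and an oracle for which it locates the first source with probability at most $Cne^{-c\tau k}+9^{1-k}$.*

*Proof.* We may assume that $\tau k$ exceeds a large constant. Take $M=\operatorname{diag}\{U\operatorname{diag}\{1,V\},\mathrm{Id}\}$, with $U,V$ independent Haar unitary matrices of orders $k$ and $k-1$. Put $v=Ue_1$.

Let $E_0$ denote expectation when the first $k$ entries of $Y$ are replaced by an independent standard circular Gaussian vector. We claim that for every fixed query

$$\Pr\nolimits_M\{|E\phi(Y)-E_0\phi|>\tau\}\le Ce^{-c\tau k}.\tag{20}$$

After integrating out the last $I-k$ entries, we may regard $\phi$ as a function on $\mathbb C^k$. We use concentration on the unitary group of order $d$ [15]: a real function that is $L$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2/L^2}$.

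*Averaging over $V$.* The matrix $D'=\operatorname{diag}\{\rho_2,\dots,\rho_k\}$ satisfies $\|D'\|\le k^{-1/2}\le1/2$ and $\|D'\|_F\le1$. The vector $V(x_2,\dots,x_k)^T$ is Gaussian, with covariance $\mathrm{Id}$ and pseudo-covariance $P_V=VD'V^T$. We have

$$\|P_V-P_{V'}\|_F\le2k^{-1/2}\|V-V'\|_F.\tag{21}$$

The corresponding real covariance matrices have eigenvalues in $[1/4,3/4]$. The Kullback–Leibler divergence between two of these laws is therefore at most $C\|P_V-P_{V'}\|_F^2$. By Pinsker's inequality, $E\phi(Y)$ is $Ck^{-1/2}$-Lipschitz in $V$. It lies within $\tau/3$ of its average over $V$, except with probability $2e^{-c\tau^2k^2}$.

*Removing the non-circular background.* Let $\ell_V$ be the density of this Gaussian law with respect to the standard circular one. A Gaussian integration gives

$$E_0\{\ell_V\ell_{V'}\}=|\det(\mathrm{Id}-P_VP_{V'}^*)|^{-1}=|\chi|^2,\qquad\chi=\exp\sum_{m\ge1}\frac{\operatorname{tr}\big((P_VP_{V'}^*)^m\big)}{2m}.$$

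Multiplying $V'$ by $\omega$ multiplies the $m$th term by $\omega^{-2m}$. Averaging over $\omega$ shows that $E_{V'}\chi=1$. The bounds on $D'$ and (21) show that $\chi$ is bounded and $Ck^{-1/2}$-Lipschitz in $V'$. By concentration,

$$E_0\{(E_V\ell_V-1)^2\}=E|\chi|^2-1=E|\chi-1|^2\le C/k^2.$$

Replacing the averaged background by a standard circular one thus changes the expectation of $\phi$ by at most $C/k\le\tau/3$.

*Removing the first source.* The remaining difference is $\Delta(v)=E_0\{\phi\psi_v\}$, in which $\psi_v(y)=\psi(v^Hy)$. Under the standard Gaussian law, $\psi$ is orthogonal to all polynomials of degree at most 3 in $\operatorname{Re}z$ and $\operatorname{Im}z$. Its Hermite expansion gives $|E_0\{\psi_v\psi_{v'}\}|\le|v^Hv'|^4$.

For an independent copy $v'$ of $v$, $|v^Hv'|^2$ has the Beta$(1,k-1)$ law, whose $p$th moment is at most $(p/k)^p$ for integers $p\ge1$. For even $m$, the Cauchy–Schwarz inequality in the $m$-fold product space yields

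$$E_v\Delta(v)^m\le\|E_v\psi_v^{\otimes m}\|_{L^2}\le\left(E|v^Hv'|^{4m}\right)^{1/2}\le(2m/k)^m.$$

Let $m$ be the largest even integer not exceeding $\tau k/(6e)$. Then $|\Delta(v)|\le\tau/3$ except with probability $e^{-m}$. This proves (20).

Finally, let the oracle answer $E_0\phi$ whenever this is permitted. Fix the random choices of the algorithm, and consider the run in which every answer is $E_0\phi$. Its queries and output do not depend on $M$. By (20), it is the actual run except with probability $Cne^{-c\tau k}$.

If its output locates the first source, the first $k$ entries form a vector $m'\ne0$ with $|v^Hm'|^2\ge\frac89\|m'\|^2$. This has probability $9^{1-k}$. The stated bound holds on average over $M$, and hence for some $M$. $\square$

With $\tau=T^{-1/2}$ and $T\le k^2/\log^4k$, a constant probability of success thus requires a number of queries that is superpolynomial in $I$. This matches the sample size of Theorem 1 up to logarithmic factors. Theorem 3 does not cover algorithms that read the samples directly, as ours does, so it does not prove optimality among all polynomial-time methods.

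## 6 CONCLUSION

Second-order non-circularity is useful well before it can separate any source by itself. Under (A1) and (A2), a window of Takagi vectors confines source $i$ to a space of dimension $O(R_i)$. If the source has a fourth-order cumulant bounded away from zero, about $R_i^2$ samples then determine its mixing vector in polynomial time. For evenly spread coefficients this lowers the sufficient sample size from $I^2$ to $I^{4/3}$, up to logarithmic factors. The exponent of the running time depends on $K$ and $\kappa$, and we have not tried to make it small.

## REFERENCES

[1] L. De Lathauwer and B. De Moor, "On the blind separation of non-circular sources," *Proc. EUSIPCO*, 2002.

[2] J. Eriksson and V. Koivunen, "Complex random vectors and ICA models: identifiability, uniqueness, and separability," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[3] A. Yeredor, "Performance analysis of the strong uncorrelating transformation in blind separation of complex-valued sources," *IEEE Trans. Signal Process.*, vol. 60, 2012.

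[4] A. Auddy and M. Yuan, "Large-dimensional independent component analysis: statistical optimality and computational tractability," *Ann. Statist.*, vol. 53, 2025.

[5] L. Bardone and S. Goldt, "Sliding down the stairs: how correlated latent variables accelerate learning with neural networks," *Proc. ICML*, 2024.

[6] A. Mousavi-Hosseini, D. Wu, T. Suzuki and M. A. Erdogdu, "Gradient-based feature learning under structured data," *Proc. NeurIPS*, 2023.

[7] M. Jirak and M. Wahl, "Perturbation bounds for eigenspaces under a relative gap condition," *Proc. Amer. Math. Soc.*, vol. 148, 2020.

[8] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[9] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," *Proc. COLT*, 2017.

[10] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, 1972.

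[11] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, 2016.

[12] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, 1998.

[13] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Proc. FOCS*, 2017.

[14] M. Brennan, G. Bresler, S. B. Hopkins, J. Li and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," *Proc. COLT*, 2021.

[15] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.
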